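\documentclass[letterpaper,12pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{Solomonoff Induction and the Laplace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string that is well explained by a computable statistical model has large probability
under the Solomonoff distribution $M$. Troiani and Murfet quantified this for singular
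models: on samples from a fixed distribution, $-\log M$ exceeds the loss of an optimal
parameter by at most $\lambda\log n-(m-1)\log\log n+O_{\bb P}(1)$, where $\lambda$ is the
learning coefficient and $m$ its multiplicity. We prove that for every computable
subanalytic model there is a constant $C$ such that
\[
-\log M(z)\ \le\ nL_n(w)+\tfrac12\log\det\bigl(1+nF(w)\bigr)+C
\]
for every $n$, every string $z$ of $n$ outcomes and every parameter $w$. Here $L_n$ is the
empirical loss and $F$ is the Fisher information matrix. Thus the Laplace approximation,
which fails for the Bayesian evidence of a singular model, is a valid bound for $M$,
uniformly across the singularities. The inequality implies the learning coefficient bound,
needs no assumption on the data, and allows vanishing probabilities. It is false for general
$C^\infty$ models. For polynomial models we also prove a version with an explicit remainder.
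\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{Solomonoff distribution} $M(z)$ is the probability that a universal monotone
machine, fed with fair bits, prints an extension of $z$. The code length $-\log M(z)$ is a
standard against which learning methods can be measured, and one would like to bound it by
quantities that can be read off a statistical model.

Let $\{p(\cdot\mid w)\}$ be a family of distributions on the set $\bb B^b$ of $b$-bit words,
with parameter $w\in\bb R^d$. For $z=z_1\cdots z_n\in(\bb B^b)^n$ put
\[
p(z\mid w):=\prod_{i=1}^n p(z_i\mid w),\qquad L_n(w):=-\tfrac1n\log p(z\mid w).
\]
The usual route to a bound passes through the \emph{evidence}
$Z_n=\int p(z\mid w)\,d\phi(w)$ of a prior $\phi$, which $M$ dominates when it is
computable \cite{Hutter2007}. Troiani and Murfet realised this domination by an explicit
sampler and combined it with Watanabe's singular learning theory \cite{Watanabe2009}. For an
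analytic model with probabilities bounded away from zero, and data $X^n$ drawn i.i.d.\ from
a distribution satisfying Watanabe's hypotheses, they obtained \cite[Thm.~2.17]{TM2026}
\begin{equation}
\label{eq:TM}
-\log M(X^n)\ \le\ nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1).
\end{equation}
Here $w_0$ is an optimal parameter, $\lambda$ is the \emph{learning coefficient} and $m$ is
its multiplicity. This is an asymptotic statement about typical data from one distribution.
Its remainder depends on that distribution, so it does not describe parameters that are close
to a singularity at the given sample size.

An older measure of complexity comes from the \emph{Laplace approximation} to $Z_n$. It
charges a parameter $\frac12\log\det(1+nF(w))$, where $F(w)$ is the Fisher matrix and $1$
denotes the identity. Directions with eigenvalue below $1/n$ are almost free, and the others
are charged for the precision to which the data determine them. For singular models this
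formula can underestimate $-\log Z_n$ by a multiple of $\log n$, because first derivatives at
one point do not control the volume of nearly optimal parameters.

The goal of this paper is to show that the formula is nevertheless a code length. Our main
result (Theorem~\ref{thm:main}) is that every computable subanalytic model has a constant $C$
with
\begin{equation}
\label{eq:main}
-\log M(z)\ \le\ nL_n(w)+\tfrac12\log\det\bigl(1+nF(w)\bigr)+C
\qquad\text{for all $n$, $z$ and $w$.}
\end{equation}
There is no prior and no true distribution in this statement, and $w$ may be chosen after
seeing $z$. The model may have vanishing probabilities and need only be piecewise analytic.
The bound implies \eqref{eq:TM}, and improves it by a multiple of $\log n$ unless $2\lambda$
equals the least rank of $F$ at an optimal parameter (Corollary~\ref{cor:lambda} and
Remark~\ref{rem:unrealisable}). Near a singularity it can be smaller, again by a multiple of
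$\log n$, than both the evidence bound and the bound obtained by counting the nonzero
eigenvalues of $F$ (Example~\ref{ex:coins}). Corollary~\ref{cor:sharp} gives a matching lower
bound at generic parameters of a given rank.

The proof has three stages. First we construct one finite measure $\nu$ on the space of
distributions such that, for all $w$ and all $\delta\le1$,
\[
\nu\bigl(\text{Hellinger ball of radius $\delta$ about }p(\cdot\mid w)\bigr)
\ \ge\ c\,\det\bigl(1+\delta^{-2}F(w)\bigr)^{-1/2}
\]
(Theorem~\ref{thm:mass}). The difficulty is that a single measure must serve all scales and
all degrees of degeneracy. Treating these separately and summing would cost a multiple of
$\log\log n$. Second, we pass from masses of balls to the likelihood of an arbitrary string,
which can vary greatly over a ball of radius $n^{-1/2}$ (Theorem~\ref{thm:evidence}). Third,
we transfer the bound to $M$. The measure $\nu$ need not be computable for this: it is enough
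that the Laplace formula is.

The constant $C$ obtained in this way is not explicit. For polynomial models of degree
$\kappa$ we show in Theorem~\ref{thm:explicit} that it can be replaced by the length of a
description of the model plus $O(d\log(d\kappa2^b\log_22n))$.

Appendix~\ref{app:M} recalls what we need about $M$, and Appendix~\ref{app:tame} what we need
from subanalytic geometry. Earlier work is discussed in Remarks~\ref{rem:coding}
and~\ref{rem:geometry}.

\section{An adapted prior: description length and the Fisher matrix}
\label{sec:main}

Put $N:=2^b$ and index the coordinates of $\bb R^N$ by the \emph{letters} $s\in\bb B^b$. We
write $|\cdot|$ for the maximum norm, which is used for distances and for closed balls
$B(y,\delta)$, and $\|\cdot\|$ for the Euclidean norm. For a set $I$ of coordinates, $y_I$ is
the projection of $y$ to $\bb R^I$. Distributions are represented by their square roots:
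\[
\bb S:=\{y\in[0,1]^N\mid\|y\|=1\},\qquad P_y(z):=\prod_s y_s^{2n_s},
\]
where $n_s$ is the number of occurrences of $s$ in $z$. Logarithms are natural. In this
section $c,C$ denote positive constants that depend only on the model and may change from
line to line.

\subsection{Tameness and computability assumptions}

Throughout, \emph{subanalytic} means globally subanalytic (Appendix~\ref{app:tame}).

\begin{definition}
\label{def:model}
A \emph{subanalytic model} consists of a nonempty bounded open subanalytic set
$U\subseteq\bb R^d$ and distributions $p(\cdot\mid w)$ on $\bb B^b$, for $w\in U$, such that
\[
f:U\to\bb S,\qquad f_s(w):=\sqrt{p(s\mid w)},
\]
is subanalytic and $C^1$. Its \emph{Fisher matrix} is $F(w):=4\,Df(w)^{\top}Df(w)$. The model
is \emph{computable} if there is a dense sequence $(w_i)$ in $U$ such that $p(\cdot\mid w_i)$
and $F(w_i)$ are computable uniformly in $i$.
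\end{definition}

\begin{remark}
\label{rem:scope}
Where the probabilities are positive, $F$ is the usual matrix
$\sum_s\nabla p(s\mid w)\nabla p(s\mid w)^{\top}/p(s\mid w)$. A subanalytic map is $C^1$ on a
dense open set, and we assume nothing at the boundary of $U$. For instance, a ReLU network
with trainable biases, finitely many rational inputs and softmax outputs defines a computable
subanalytic model: take for $U$ the part of an open rational box where no preactivation
vanishes. Inequality \eqref{eq:main} extends by continuity to every boundary point at which
$p$ and $F$ have limits.
\end{remark}

\begin{example}
\label{ex:coins}
Let $b=d=2$ and $U=(-1,1)^2$, and let the two bits be independent, the $i$th being $1$ with
probability $\frac12+\frac14w_i^2$. Then $F(w)$ is diagonal with entries $4w_i^2/(4-w_i^4)$,
so the penalty in \eqref{eq:main} is
\[
\tfrac12\log(1+nw_1^2)+\tfrac12\log(1+nw_2^2)+O(1).
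\]
At $w=(0,n^{-1/8})$ this is $\frac38\log n+O(1)$. At the same point
$\frac12\rank F=\frac12$ and $\lambda=\frac34$. For $n$ samples from this parameter and the
uniform prior, the posterior has widths $n^{-1/4}$ and $n^{-3/8}$ in the two coordinates, and
the evidence pays $\frac58\log n+O_{\bb P}(1)$.
\end{example}

Fix a subanalytic model. For $\delta>0$ and a set $I$ of letters, define
\[
h_\delta(w):=\det\bigl(1+\delta^{-2}Df^{\top}Df\bigr)^{-1/2},\qquad
J_I(w):=\det\bigl(Df_I\,Df_I^{\top}\bigr)^{1/2},
\]
with $J_\varnothing=1$. Expanding $\det(1+\delta^{-2}Df\,Df^\top)$ in principal minors gives
$h_\delta^{-2}=\sum_I\delta^{-2|I|}J_I^2$. From this and from the singular values of $Df$,
\begin{equation}
\label{eq:h}
h_\delta\le1,\qquad h_\delta\,J_I\le\delta^{|I|},\qquad
h_\delta\ge(\delta/\eps)^d\,h_\eps\quad(\delta\le\eps).
\end{equation}
Also $h_\eps\ge\det(1+nF)^{-1/2}$ when $\eps=n^{-1/2}$.

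\subsection{The measure}

\begin{definition}
For nonempty $I$ and $t\in\bb R^I$, let
\[
g_I(t):=\sup\{1/J_I(w)\mid w\in U,\ f_I(w)=t\}\in[0,\infty],
\]
where $1/0=\infty$ and $\sup\varnothing=0$.
\end{definition}

\begin{lemma}
\label{lem:integrable}
The function $g_I$ is integrable. Moreover, for every subanalytic
$\psi:\bb R^I\to[1,\infty)$, the function $g_I\psi^\gamma$ is integrable for all sufficiently
small $\gamma>0$.
\end{lemma}

\begin{proof}
Let $k=|I|$. If $k>d$ then $f_I(U)$ is null, so assume $k\le d$. Let $E\subseteq f_I(U)$ and
let $\sigma:E\to U$ be a subanalytic map with $f_I(\sigma(t))=t$. After discarding a set of
dimension less than $k$, the set $E$ is open and $\sigma$ is $C^1$. The chain rule gives
$Df_I\,D\sigma=1$, so by the Cauchy--Binet formula
\[
1\le J_I(\sigma(t))\sum_R|\det D\sigma_R(t)|,
\]
where $R$ runs over the $k$-element subsets of $\{1,\dots,d\}$. Let $E_R$ be the set where
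$\det D\sigma_R\ne0$. The fibres of $\sigma_R|_{E_R}$ are discrete, so their cardinalities
are bounded by some $B_0$. The same $B_0$ works throughout any subanalytic family of maps
$\sigma$. By the area formula,
\begin{equation}
\label{eq:area}
\int_E\frac{\psi(t)^\gamma}{J_I(\sigma(t))}\,dt
\ \le\ B_0\sum_R\int_{\sigma_R(E_R)}\psi_R(u)^\gamma\,du,
\end{equation}
where $\psi_R(u):=\max\{\psi(t)\mid t\in E_R,\ \sigma_R(t)=u\}$. The domains on the right lie
in projections of the bounded set $U$.

Definable choice gives a subanalytic family of such maps $\sigma^T$ on $E=f_I(U)$, for $T>0$,
with $1/J_I(\sigma^T(t))\ge\frac12\min\{g_I(t),T\}$. With $\psi=1$, \eqref{eq:area} bounds
$\int\min\{g_I,T\}$ independently of $T$. Hence $g_I$ is integrable.

Now choose $\sigma$ on $E=\{0<g_I<\infty\}$ with $1/J_I(\sigma(t))\ge\frac12g_I(t)$. Each
$\psi_R$ is a real-valued subanalytic function on a bounded set, so the right side of
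\eqref{eq:area} is finite for small $\gamma$ by Lemma~\ref{lem:loj}(b).
\end{proof}

In particular $\{g_I=\infty\}$ has dimension less than $|I|$. By cell decomposition we may
fix an open subanalytic set $V_I\subseteq\bb R^I$, whose complement has dimension less than
$|I|$, on which $g_I$ is finite and $C^1$, and on which $g_I$ and each of its partial
derivatives have locally constant sign in $\{-,0,+\}$.

\begin{lemma}
\label{lem:strata}
There are compact subanalytic sets
\[
\overline{f(U)}=S_N\supseteq S_{N-1}\supseteq\dots\supseteq S_0\supseteq S_{-1}=\varnothing
\]
such that each $S_k\setminus S_{k-1}$ is empty or a $C^2$ submanifold of dimension $k$.
Moreover, for $k\ge1$, each of its components $Y$ has a set $I=I(Y)$ of $k$ letters such that:
\begin{enumerate}
\item $|v|\le N|v_I|$ for every tangent vector $v$ of $Y$;
\item $x_I\in V_I$ for every $x\in Y$;
\item each coordinate $x_s$ vanishes everywhere on $Y$ or nowhere on $Y$.
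\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $S_k$ has been constructed, with $\dim S_k\le k$ and $k\ge1$. Partition it into
finitely many $C^2$ cells on which every coordinate has constant sign. Refine the partition so
that on each $k$-dimensional cell one fixed set $I$ indexes a Pl\"ucker coordinate of the
tangent space of largest absolute value. By Cramer's rule the tangent space is then the graph
over $\bb R^I$ of a matrix with entries in $[-1,1]$, which gives (1). In particular
$x\mapsto x_I$ is a local diffeomorphism on the cell, so the points of the cell with
$x_I\notin V_I$ form a set of dimension less than $k$.

Let $S_{k-1}$ be the closure of the union of these sets, the cells of dimension less than $k$,
and the frontiers of the $k$-dimensional cells. Then $\dim S_{k-1}<k$, and what remains of
each $k$-dimensional cell is open in $S_k$. The process ends with a finite set $S_0$.
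\end{proof}

We call the components $Y$, including the points of $S_0$, the \emph{strata}. There are
finitely many. For $x\in S_k\setminus S_{k-1}$ put
\[
\rho(x):=\min\{1,\dist(x,S_{k-1})\}>0,
\]
the distance to the empty set being infinite.

\begin{lemma}
\label{lem:graph}
Let $Y$ be a stratum of dimension $k\ge1$, let $I=I(Y)$ and let $x\in Y$.
\begin{enumerate}
\item[(a)] On the open cube $\{t\in\bb R^I\mid|t-x_I|<\rho(x)/N\}$ there is an $N$-Lipschitz
$C^2$ map $G_x$ into $Y$ with $G_x(x_I)=x$ and $G_x(t)_I=t$. In particular this cube lies in
$V_I$.
\item[(b)] There is $\alpha\ge1$, depending only on the model, such that
\[
|D^2G_x(x_I)|,\qquad|\nabla\log g_I(x_I)|,\qquad1/x_s
\]
are at most $C\rho(x)^{-\alpha}$, the second when $g_I(x_I)>0$ and the third when $x_s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u\in\bb R^I$ there is a unique vector field on $Y$ that projects to the constant
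field $u$. It is $C^1$, linear in $u$, and of norm at most $N|u|$. If $N|u|<\rho(x)$ then
$Y\cap B(x,N|u|)$ is compact, since $Y$ is closed in $S_k\setminus S_{k-1}$. The trajectory
from $x$ therefore exists up to time $1$. Let $G_x(x_I+u)$ be its endpoint. This is a
continuous section of the local $C^2$ diffeomorphism $Y\to\bb R^I$, so it is $C^2$. The
Lipschitz bound follows from Lemma~\ref{lem:strata}(1).

(b) The germ of $G_x$ at $x_I$ is the local inverse of the projection at $x$. Each of the
conditions $g_I(x_I)>0$ and $x_s>0$ holds on all of $Y$ or nowhere on $Y$. So each quantity,
when defined, is a continuous subanalytic function of $x\in Y$. Extend it by zero to
$S_k\setminus S_{k-1}$ and apply Lemma~\ref{lem:loj}(a).
\end{proof}

\begin{definition}
\label{def:nu}
For a stratum $Y$ of positive dimension, with $I=I(Y)$, let
\[
\nu_Y(E):=\int_{\bb R^I}g_I(t)\sum_{x\in E\cap Y,\ x_I=t}\rho(x)^{-\gamma}\,dt .
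\]
For a point stratum let $\nu_Y$ be the unit mass. Put $\nu:=\sum_Y\nu_Y$, with $\gamma>0$
fixed so small that $\nu$ is finite.
\end{definition}

Such a $\gamma$ exists. The fibres of $Y\to\bb R^I$ are discrete, hence of bounded
cardinality, and Lemma~\ref{lem:integrable} applies with $\psi(t)$ the maximum of $1/\rho$
on the fibre over $t$, or $1$ if the fibre is empty.

\begin{theorem}
\label{thm:mass}
For every $w\in U$ and $0<\delta\le1$ there is a point $x\in S_N$ with $|x-f(w)|\le\delta$
such that
\[
\nu\bigl(B(f(w),\delta)\bigr)\ \ge\ c\,\rho(x)^{-\gamma}\,h_\delta(w)\ \ge\ c\,h_\delta(w).
\]
\end{theorem}

\begin{proof}
Write $y=f(w)$ and $\eta_k=(4N)^{-k-1}\delta$. Let $k\ge0$ be least with
$\dist(y,S_k)\le\eta_k$; the inequality holds for $k=N$. Put $\eta=\eta_k$ and choose
$x\in S_k$ with $|x-y|\le\eta$. By minimality $\dist(y,S_{k-1})>4N\eta$. Since
$3N\eta\le\delta\le1$, it follows that $x\notin S_{k-1}$ and $\rho(x)\ge3N\eta$. If $k=0$ then
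$\nu(\{x\})=\rho(x)=1\ge h_\delta(w)$, and we are done.

Let $k\ge1$, let $Y$ be the stratum of $x$, and let $I=I(Y)$. The domain of $G_x$ contains
the closed cube of radius $\eta$ about $y_I$. This cube lies in $V_I$, so each partial
derivative of $g_I$ has constant sign on it. Hence on one of the $2^k$ cubes $Q$ of side
$\eta$ with a corner at $y_I$ we have
\[
g_I(t)\ \ge\ g_I(y_I)\ \ge\ 1/J_I(w)\qquad(t\in Q).
\]
For $t\in Q$ we have $|G_x(t)-x|\le2N\eta$. Therefore $|G_x(t)-y|\le\delta$ and
$\rho(G_x(t))\le2\rho(x)$. By \eqref{eq:h},
\[
\nu(B(y,\delta))\ \ge\ (2\rho(x))^{-\gamma}\frac{\eta^k}{J_I(w)}
\ \ge\ (2\rho(x))^{-\gamma}h_\eta(w)
\ \ge\ (2\rho(x))^{-\gamma}(4N)^{-(N+1)d}\,h_\delta(w).\qedhere
\]
\end{proof}

The factor $\rho(x)^{-\gamma}$ is a surplus of mass near the edges of the strata. It will pay
for strings whose likelihood varies rapidly there.

\subsection{From mass to likelihood}

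For $n\ge1$ and $0<\theta\le1$ put
\[
\eps:=n^{-1/2},\qquad\Lambda:=\sqrt{N\log(n+1)}\ \ge1,\qquad
\delta_\theta:=\frac{\theta\eps}{N\Lambda^2}.
\]
Let $P_\ast$ be the mixture of all i.i.d.\ distributions under the uniform prior on the
simplex. Multinomial probabilities are at most $1$, so for $z\in(\bb B^b)^n$,
\begin{equation}
\label{eq:uniform}
P_\ast(z)=\binom{n+N-1}{N-1}^{-1}\frac{\prod_sn_s!}{n!}
\ \ge\ (n+1)^{-N}\max_{y\in\bb S}P_y(z).
\end{equation}
We say that $y$ \emph{fits} $z$ if $P_y(z)>P_\ast(z)$. In that case \eqref{eq:uniform} shows
that the Kullback--Leibler divergence of $(n_s/n)$ from $(y_s^2)$ is at most $\Lambda^2/n$.
The divergence is at least the squared Euclidean distance between the square roots, so
\begin{equation}
\label{eq:fits}
|\sqrt{n_s}-\sqrt n\,y_s|\le\Lambda\qquad\text{for every }s.
\end{equation}
To handle very small probabilities we use the smoothing maps
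\[
\Theta_\tau:\bb S\to\bb S,\qquad\Theta_\tau(y)_s:=\sqrt{\frac{y_s^2+\tau}{1+N\tau}}.
\]

\begin{lemma}
\label{lem:likelihood}
Suppose that $y$ fits $z$, and let $0<\theta\le1$. For $y'\in\bb S$ put
\[
A_\theta:=\{s\mid y_s\ge\theta\eps\},\qquad
\Delta_\theta(y'):=2\sum_{s\in A_\theta}n_s\log(y'_s/y_s),\qquad v:=y'-y.
\]
\begin{enumerate}
\item[(a)] There is $\xi\in\bb R^N$, independent of $y'$, with
$\sum_s|\xi_s|\le3/\delta_\theta$, such that if $|v|\le y_s/2$ for all $s\in A_\theta$ then
\[
\Delta_\theta(y')\ \ge\ 2\langle\xi,v\rangle
-|v|^2\Bigl(nN+2\sum_{s\in A_\theta}n_s/y_s^2\Bigr).
\]
\item[(b)] If $|v|\le\delta_\theta$ then $\Delta_\theta(y')\ge-11$.
\item[(c)] If $|v|\le\delta_\theta$ and $\theta^2/n\le\tau\le2\theta^2/n$, then
\[
P_{\Theta_\tau(y')}(z)\ \ge\ e^{-11-2N\theta^2}P_y(z)
\prod_{s\notin A_\theta,\ n_s\ge1}(\theta\eps/y_s)^{2n_s},
\]
and each factor in the product is at least $1$.
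\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\xi_s=n_s/y_s-ny_s$ for $s\in A_\theta$, and $\xi_s=-ny_s$ otherwise. Since
$\|y'\|=\|y\|$ we have $2\langle y,v\rangle=-\|v\|^2$. Using $\log(1+a)\ge a-a^2$ for
$|a|\le\frac12$,
\[
\Delta_\theta(y')\ \ge\ 2\sum_{s\in A_\theta}\Bigl(\frac{n_sv_s}{y_s}-\frac{n_sv_s^2}{y_s^2}\Bigr)
=2\langle\xi,v\rangle-n\|v\|^2-2\sum_{s\in A_\theta}\frac{n_sv_s^2}{y_s^2}.
\]
This gives the stated inequality. For $s\in A_\theta$, \eqref{eq:fits} gives
\begin{equation}
\label{eq:ratio}
\sqrt{n_s}/y_s\ \le\ \sqrt n+\Lambda/y_s\ \le\ 2\Lambda\sqrt n/\theta,
\end{equation}
and so $|\xi_s|=|\sqrt{n_s}-\sqrt n\,y_s|\,(\sqrt{n_s}/y_s+\sqrt n)\le3\Lambda^2\sqrt n/\theta$.
For the other letters $|\xi_s|\le\sqrt n$. Summing gives the bound on $\xi$.

(b) We have $\delta_\theta\le\theta\eps/2$, so (a) applies. By \eqref{eq:ratio} it gives
$\Delta_\theta(y')\ge-6-\theta^2/(N\Lambda^4)-8/(N\Lambda^2)\ge-11$.

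(c) Bound $(y'_s)^2+\tau$ below by $(y'_s)^2$ for $s\in A_\theta$, and by $\theta^2\eps^2$
otherwise. Then use (b) and $(1+N\tau)^{-n}\ge e^{-2N\theta^2}$.
\end{proof}

\begin{definition}
The \emph{adapted evidence} is
\[
\widetilde Z(z):=P_\ast(z)+\int P_y(z)\,d\nu(y)
+\sum_{j\ge0}\frac1{(j+1)^2}\int P_{\Theta_{2^{-j}}(y)}(z)\,d\nu(y).
\]
\end{definition}

This is the mixture of i.i.d.\ distributions under one finite measure that does not depend
on $n$. It therefore defines a finite measure on infinite binary sequences.

\begin{theorem}
\label{thm:evidence}
For every $n\ge1$, $z\in(\bb B^b)^n$ and $w\in U$,
\[
\widetilde Z(z)\ \ge\ c\,h_\eps(w)\,p(z\mid w).
\]
\end{theorem}

\begin{proof}
Write $y=f(w)$. Since $h_\eps\le1$, we may assume that $y$ fits $z$. By \eqref{eq:uniform} we
may also assume that $n$ exceeds any threshold that depends only on the model. Put
$\theta=\Lambda^{-d-2}$.

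\emph{Case 1: some letter $s$ occurring in $z$ has $y_s<\theta\eps$.}
Let $j=\lfloor\log_2n\rfloor$ and $\tau=2^{-j}\in[1/n,2/n]$. Apply
Lemma~\ref{lem:likelihood}(c) with $1$ in place of $\theta$. The factor belonging to $s$ gives
\[
P_{\Theta_\tau(y')}(z)\ge c\,\Lambda^{2d+4}P_y(z)
\qquad\text{for }y'\in\bb S\cap B(y,\delta_1).
\]
By Theorem~\ref{thm:mass} and \eqref{eq:h}, this ball has $\nu$-mass at least
$c\Lambda^{-2d}h_\eps(w)$. Since $(j+1)^{-2}\ge c\Lambda^{-4}$, the $j$th term of the series
in $\widetilde Z$ gives the claim.

\medskip
In the remaining cases every letter of $z$ lies in $A_\theta$, so
$\Delta_\theta(y')=\log(P_{y'}(z)/P_y(z))$. Put $\delta=\delta_\theta=\eps\Lambda^{-d-3}/N$,
and let $x$ be the point given by Theorem~\ref{thm:mass} for $w$ and $\delta$. Put
$\beta=1/(4\alpha)$, with $\alpha$ as in Lemma~\ref{lem:graph}. If $x\in S_0$, the unit mass
at $x$ and Lemma~\ref{lem:likelihood}(b) give the claim. So let $x$ lie in a stratum $Y$ of
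dimension $k\ge1$, and let $I=I(Y)$.

\emph{Case 2: $\rho(x)<\eps^\beta$.}
By Lemma~\ref{lem:likelihood}(b), Theorem~\ref{thm:mass} and \eqref{eq:h},
\[
\widetilde Z(z)\ \ge\ e^{-11}P_y(z)\,\nu(B(y,\delta))
\ \ge\ c\,\eps^{-\beta\gamma}\Lambda^{-d(d+3)}\,h_\eps(w)P_y(z).
\]
The factor $\eps^{-\beta\gamma}\Lambda^{-d(d+3)}$ tends to infinity with $n$, which gives the
claim.

\emph{Case 3: $\rho(x)\ge\eps^\beta$.}
Here the stratum is nearly flat at scale $\eps$. For large $n$ we have $N\eps\le\rho(x)/2$.
So the closed cube $Q$ of radius $\eps$ about $x_I$ lies in the domain of $G=G_x$, and
$\rho\ge\eps^\beta/2$ on $G(Q)$. The cube contains $y_I$, and $g_I(y_I)\ge1/J_I(w)>0$, so $g_I$
is positive on $Q$. Lemma~\ref{lem:graph}(b), applied at the points of $G(Q)$, bounds $|D^2G|$
and $|\nabla\log g_I|$ on $Q$ by $C\eps^{-1/4}$. Hence for large $n$ and $|u|\le\eps$,
\begin{equation}
\label{eq:flat}
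g_I(x_I+u)\ge\frac1{2J_I(w)},\qquad
\bigl|G(x_I+u)-y-DG(x_I)u\bigr|\le\delta+C\eps^{7/4}\le2\delta.
\end{equation}

Let $s\in A_\theta$. Then $y_s\ge\theta\eps>\delta$, so $x_s>0$. By Lemma~\ref{lem:graph}(b),
$x_s\ge c\eps^{1/4}$. For large $n$ it follows that $y_s\ge c\eps^{1/4}$, and the first
inequality of \eqref{eq:ratio} gives $n_s/y_s^2\le4n$. Moreover $v=G(x_I+u)-y$ satisfies
$|v|\le(N+1)\eps\le y_s/2$. By Lemma~\ref{lem:likelihood}(a) and \eqref{eq:flat},
\[
\Delta_\theta\bigl(G(x_I+u)\bigr)\ \ge\ 2\langle\xi,DG(x_I)u\rangle-12-9N(N+1)^2.
\]
The first term is linear in $u$, so it is nonnegative on at least half of the cube
$|u|\le\eps$. Integrating over that half, and using $\rho\le1$ and \eqref{eq:h}, we obtain
\[
\widetilde Z(z)\ \ge\ c\,P_y(z)\,\frac{\eps^k}{J_I(w)}\ \ge\ c\,h_\eps(w)P_y(z).\qedhere
\]
\end{proof}

\subsection{The bound on the Solomonoff distribution}

\begin{theorem}
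\label{thm:main}
For every computable subanalytic model there is a constant $C$ such that, for every $n\ge1$,
every $z\in(\bb B^b)^n$ and every $w\in U$,
\[
-\log M(z)\ \le\ nL_n(w)+\tfrac12\log\det\bigl(1+nF(w)\bigr)+C.
\]
\end{theorem}

\begin{proof}
For $z\in(\bb B^b)^n$ with $n\ge1$, put
\[
\Phi(z):=\sup_{w\in U}\ p(z\mid w)\det\bigl(1+nF(w)\bigr)^{-1/2},
\]
and put $\Phi=0$ on all other binary strings. By continuity the supremum may be taken over
the sequence $(w_i)$ of Definition~\ref{def:model}, so $\Phi$ is lower semicomputable. By
Theorem~\ref{thm:evidence}, a positive rational multiple of $\Phi$ is bounded by the
probability measure proportional to $\widetilde Z$. Lemma~\ref{lem:transfer} now gives
$M\ge c\Phi$.
\end{proof}

We now compare with \eqref{eq:TM}. In its setting the parameter set $W$ is a compact subset
of a rational box, the model is positive on the box and computable at its rational points,
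the model is analytic near $W$, and the prior $\phi$ has a bounded density. Suppose that the
true distribution is $p(\cdot\mid w_0)$. Let $K(w)$ be its Kullback--Leibler divergence from
$p(\cdot\mid w)$, and let $W_0=\{w\in W\mid K(w)=0\}$. By definition $-\lambda<0$ is the
rightmost pole of $\zeta(u)=\int K^u\,d\phi$, and $m$ is its order.

\begin{corollary}
\label{cor:lambda}
In this setting let $r:=\min_{w\in W_0}\rank F(w)$. Then for all $n$ and all
$z\in(\bb B^b)^n$,
\[
-\log M(z)\ \le\ nL_n(w_0)+\tfrac r2\log n+O(1).
\]
Moreover either $\lambda>r/2$, or $\lambda=r/2$ and $m=1$. In particular \eqref{eq:TM} holds
for every string with $n\ge2$, with $O(1)$ in place of $O_{\bb P}(1)$.
\end{corollary}

\begin{proof}
Cover $W$ by finitely many closed rational boxes that lie in the given box and in the domain
of analyticity, and let $U$ be the union of their interiors. Then $f$ is subanalytic on $U$.
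Its second derivatives are bounded, so difference quotients compute $F$ at the rational
points of $U$. Theorem~\ref{thm:main} applies, and extends by continuity to
$\overline U\supseteq W$. Apply it at a point of $W_0$ where $F$ has rank $r$.

If $r=0$ then $\lambda>r/2$, so let $r\ge1$. Near each point of $W_0$, some $r$ components of
$f$ form part of a coordinate system. Since $\|f(w)-f(w_0)\|^2\le K(w)$, compactness gives
$\phi(K\le t)=O(t^{r/2})$. Hence the integral defining $\zeta$ converges for $\Re u>-r/2$,
and $\zeta(u)=O(1/(u+r/2))$ as $u$ decreases to $-r/2$. This proves the claim about
$(\lambda,m)$.
\end{proof}

\begin{remark}
\label{rem:unrealisable}
If the true distribution is not in the model, then $nL_n(w_0)+\log\max_yP_y(X^n)$ grows
linearly almost surely. In that case \eqref{eq:TM} follows, with a linear margin, from
\eqref{eq:uniform} and $M\ge cP_\ast$. So nothing is lost by assuming realisability in
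Corollary~\ref{cor:lambda}.
\end{remark}

Theorem~\ref{thm:main} cannot be an equality at every parameter, since a computable
distribution costs $M$ only a constant. It is an equality at generic parameters in the
following sense. The lower bound is of a classical kind
\cite{Rissanen1986,BarronHengartner1998}.

\begin{corollary}
\label{cor:sharp}
In a computable subanalytic model, let $\Omega\subseteq U$ be an $r$-dimensional $C^1$
submanifold on which all probabilities are positive, $f|_\Omega$ is an immersion, and
$\rank F=r$. For almost every $w_0\in\Omega$, data drawn i.i.d.\ from $p(\cdot\mid w_0)$
satisfy
\[
-\log M(X^n)=nL_n(w_0)+\tfrac12\log\det\bigl(1+nF(w_0)\bigr)+O_{\bb P}(1).
\]
\end{corollary}

\begin{proof}
Only the lower bound needs proof, and it suffices to treat a compact coordinate cube in
$\Omega$ on which $f$ is bi-Lipschitz. Let $P$ be the uniform mixture over this cube. Under
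$P$, the ratio $M(X^n)/P(X^n)$ is a nonnegative supermartingale, so it is almost surely
bounded. It is therefore almost surely bounded under $q=p(\cdot\mid w_0)$ for almost every
$w_0$. Put $\Xi_n=n^{-1/2}\sum_s|n_s-nq_s|=O_{\bb P}(1)$. With constants depending on the cube,
\begin{align*}
\log\frac{p(X^n\mid w)}{p(X^n\mid w_0)}
&=\sum_s(n_s-nq_s)\log\frac{p(s\mid w)}{q_s}-nK(w)\\
&\le C\,\Xi_n\sqrt n\,|w-w_0|-cn|w-w_0|^2.
\end{align*}
Integrating gives $P(X^n)/p(X^n\mid w_0)=O_{\bb P}(n^{-r/2})$, and the same follows for $M$.
Finally $\det(1+nF(w_0))$ has order $n^r$.
\end{proof}

\begin{remark}
\label{rem:necessary}
Smoothness cannot replace subanalyticity. Suppose that \eqref{eq:main} holds, and that $F$
vanishes at parameters giving distinct points $y_1,\dots,y_k\in\bb S$. Then
$M\ge e^{-C}\max_iP_{y_i}$. By the law of large numbers,
$\sum_{z\in(\bb B^b)^n}\max_iP_{y_i}(z)\to k$, so $C\ge\log k$. The computable $C^\infty$ model
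\[
p(1\mid w)=\tfrac12+\tfrac14e^{-1/w}\sin(1/w),\qquad w\in[0,1],
\]
has infinitely many critical values, so no constant works for it.

The same argument shows that $C$ must depend on the size of the model. Let $H$ be a rational
polynomial of degree $\kappa\ge2$ with $\kappa-1$ distinct critical values on $(0,1)$. For
small generic rationals $a_i$, the model $p(1\mid w)=\frac12+\sum_{i=1}^da_iH(w_i)$ has
$(\kappa-1)^d$ critical values, and so $C\ge d\log(\kappa-1)$.
\end{remark}

\section{Polynomial models: an explicit remainder}
\label{sec:explicit}

In this section $W=[0,1]^d$, and each $p_s:=p(s\mid\cdot)$ is a polynomial of degree at most
$\kappa$, with $\kappa\ge1$, that is positive on $W$. Put $\Gamma:=d\kappa N\ge2$. All constants
implied by $O(\cdot)$ are absolute. In particular they depend neither on the coefficients nor
on the minimum of $p_s$.

\begin{lemma}
\label{lem:cover}
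Let $0<\delta\le\eps$ and $T\ge1$, and put $W_T:=\{w\in W\mid h_\eps(w)\ge1/T\}$. Then $f(W_T)$
can be covered by $T(\eps/\delta)^d\,\Gamma^{O(d)}$ closed cubes of side $\delta$.
\end{lemma}

\begin{proof}
Since $Df^\top Df=\sum_s\nabla p_s\nabla p_s^\top/(4p_s)$, the function
$H=(\prod_sp_s)^d\,(T^2-h_\eps^{-2})$ is a polynomial of degree at most $d(N+1)\kappa$, and
$W_T=W\cap\{H\ge0\}$. After increasing $T$ by a factor of at most $2$, we may assume that $T^2$
is a regular value of $h_\eps^{-2}$ on every open face of $W$. Then $W_T$ is a union of at most
$2\cdot3^d$ manifolds $\Omega$. Each is open in the common zero set of $a=d-\dim\Omega$
polynomials $e_1,\dots,e_a$, taken from among $w_i$, $w_i-1$ and $H$, whose gradients are
independent on $\Omega$.

We first show that for $1\le k=|I|\le d$,
\begin{equation}
\label{eq:volume}
\vol f_I(W_T)\le T\eps^k\,\Gamma^{O(d)}.
\end{equation}
For $\omega\in\bb R^d$, let $\Sigma_\omega(\Omega)$ be the set of $w\in\Omega$ at which the
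gradients of $e_1,\dots,e_a$ and of the $p_s$, $s\in I$, are independent and have $\omega$ in
their span. The set of such pairs $(w,\omega)$ has dimension at most $(d-a)+(a+k)=d+k$. So we
may fix $\omega$ with $\dim\Sigma_\omega(\Omega)\le k$ for every $\Omega$.

The set $\Sigma_\omega(\Omega)$ is open in an algebraic set defined by the $e_i$ and by minors
of degree $\Gamma^{O(1)}$. Under projection to any $k$ coordinates, almost every fibre of
$\Sigma_\omega(\Omega)$ is finite. Such a fibre consists of isolated points of an algebraic set
defined in degree $\Gamma^{O(1)}$, so it has at most $\Gamma^{O(d)}$ points by Milnor's bound.
The area formula, summed over the $\binom dk$ projections, bounds the $k$-dimensional volume of
$\Sigma_\omega(\Omega)$ by $\Gamma^{O(d)}$.

Almost every $t\in f_I(W_T)$ is a regular value of $f_I$ on every $\Omega$. For such $t$, a
maximiser of $\langle\omega,w\rangle$ on the compact set $W_T\cap f_I^{-1}(t)$ lies in some
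$\Sigma_\omega(\Omega)$, by Lagrange multipliers. The Jacobian of $f_I$ along
$\Sigma_\omega(\Omega)$ is at most $J_I$, and $J_I\le T\eps^k$ on $W_T$ by \eqref{eq:h}. This
proves \eqref{eq:volume}.

Now translate a grid of side $\delta$ in $\bb R^N$ uniformly at random. Let $Q$ be a closed
grid cube that meets $f(W_T)$. Choose $w\in W_T\cap f^{-1}(Q)$ to maximise the size of the set
$I$ of letters $s$ for which $f_s(w)$ is an endpoint of the corresponding side of $Q$. Put
$t=f_I(w)$, and let $Z$ be the component of $W_T\cap f_I^{-1}(t)$ containing $w$. The set
$Z\cap f^{-1}(Q)$ is closed in $Z$. By maximality, at each of its points the components of $f$
outside $I$ are interior to their sides, so it is also open in $Z$. Hence $f(Z)$ lies in the
relative interior of a face of $Q$ of codimension $|I|$, and $(I,t,Z)$ determines $Q$ up to
$2^{|I|}$ choices.

The set $W_T\cap f_I^{-1}(t)$ is a projection of the algebraic set in $\bb R^{2d+1}$ given by
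\[
H(w)=u_0^2,\qquad w_i(1-w_i)=u_i^2\quad(1\le i\le d),\qquad p_s(w)=t_s^2\quad(s\in I).
\]
So it has at most $\Gamma^{O(d)}$ components. The expected number of grid points $t$ in
$f_I(W_T)$ is $\delta^{-|I|}\vol f_I(W_T)$. This is zero for $|I|>d$, and at most $1$ for
$I=\varnothing$. There are at most $(N+1)^d$ sets with $|I|\le d$. By \eqref{eq:volume} the
expected number of cubes meeting $f(W_T)$ is at most $T(\eps/\delta)^d\Gamma^{O(d)}$, so some
translate has no more.
\end{proof}

\begin{theorem}
\label{thm:explicit}
Let $\mathfrak m$ be a self-delimiting program, of length $\ell(\mathfrak m)$, that gives
$b,d,\kappa$ and computes the coefficients of the model. For every $n\ge1$, $z\in(\bb B^b)^n$
and $w\in W$,
\begin{align*}
-\log M(z)\ \le\ &nL_n(w)+\tfrac12\log\det\bigl(1+nF(w)\bigr)\\
&+\ell(\mathfrak m)\log2+c_0\,d\log\bigl(d\kappa N\log_22n\bigr),
\end{align*}
where $c_0$ depends only on the reference machine.
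\end{theorem}

\begin{proof}
Put $\theta=N^{-1/2}$. For $j\ge1$ let $\eps^{(j)}$ and $\delta^{(j)}$ be the values of $\eps$
and $\delta_\theta$ at sample size $2^j$, and let $\tau_j=2\theta^2/2^j$. We have
$\eps^{(j)}/\delta^{(j)}=N^{5/2}\log(2^j+1)$. So by Lemma~\ref{lem:cover}, for each $i\ge1$
there is a nonempty set $E_{ij}\subseteq\bb S$ of size at most $2^i(\Gamma j)^{O(d)}$ that has
a point within $\delta^{(j)}$ of $f(w)$ whenever $h_{\eps^{(j)}}(w)\ge2^{-i}$. The measure
\[
P:=\tfrac12P_\ast+\sum_{i,j\ge1}\frac1{(i+1)^2(j+1)^2\,|E_{ij}|}
\sum_{y'\in E_{ij}}P_{\Theta_{\tau_j}(y')}
\]
has total mass $\frac12+(\pi^2/6-1)^2<1$.

Given $n,z,w$, choose $j$ with $2^{j-1}\le n<2^j$, and put $h=h_{\eps^{(j)}}(w)$. If $f(w)$
does not fit $z$, or if $h\le(n+1)^{-N}$, then $P_\ast(z)\ge h\,p(z\mid w)$ by
\eqref{eq:uniform}. Otherwise let $i\ge1$ be least with $2^{-i}\le h$. Then $2^{-i}\ge h/2$ and
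$i=O(Nj)$. At sample size $n$ we have $\delta^{(j)}\le\delta_\theta$ and
$\theta^2/n\le\tau_j\le2\theta^2/n$. By Lemma~\ref{lem:likelihood}(c), some $y'\in E_{ij}$ has
$P_{\Theta_{\tau_j}(y')}(z)\ge e^{-13}p(z\mid w)$.

By \eqref{eq:h}, $h\ge2^{-d/2}\det(1+nF(w))^{-1/2}$. So in every case
\[
P(z)\ \ge\ (\Gamma\log_22n)^{-c_1d}\,p(z\mid w)\det\bigl(1+nF(w)\bigr)^{-1/2}
\]
for an absolute integer $c_1$. The supremum of the right side over $w\in W$ is lower
semicomputable from $\mathfrak m$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{remark}
\label{rem:coding}
Log-determinant penalties go back to Wallace and Freeman \cite{WallaceFreeman1987} and MacKay
\cite{MacKay1992}. The proposal that flat minima have short descriptions is that of Hochreiter
and Schmidhuber \cite{HochreiterSchmidhuber1997}. These derivations use a local approximation
of the model. For nonsingular Fisher matrices, rigorous expansions were given by Clarke and
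Barron \cite{ClarkeBarron1990}, and for individual strings by Takeuchi and Barron
\cite{TakeuchiBarron2024}. The latter also mix in a little mass on a larger family, as we do
with $P_\ast$.

For singular models the closest results are \eqref{eq:TM} and the two-part code of
\cite{Urdshals2025}, which has the same expansion. Both codes weight a distribution by the
volume of the parameters that approximate it, and so their lengths are governed by $\lambda$.
The measure $\nu$ instead weights a distribution by its flattest representative. That a code
can save length on a null set of parameters is the familiar phenomenon of superefficiency
\cite{BarronHengartner1998}. What Theorem~\ref{thm:main} adds is a formula for the saving that
holds at and near every degenerate parameter, on every string, with one constant. We have
improved the explicit bound of \cite{TM2026}. Their intermediate inequality $M\ge cZ_n$ needs
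only Lipschitz regularity and is not a consequence of our theorem.
\end{remark}

\begin{remark}
\label{rem:geometry}
That near-critical values have small entropy is Yomdin's quantitative Sard theorem
\cite{Yomdin1983,YomdinComte2004}. Lemma~\ref{lem:cover} is a form of it with the constants
tracked, and its proof follows Yomdin's method. See \cite{LerarioRizziTiberio2024} for related
estimates, and \cite{ZhangKileel2023} for a similar grid argument. These estimates treat one
scale and one threshold at a time, which is the source of the $\log\log n$ in
Theorem~\ref{thm:explicit}. Theorem~\ref{thm:mass} removes this loss.

For $|I|=1$, the integrability of $g_I$ is essentially Kurdyka's gradient inequality
\cite{Kurdyka1998}, and the choice of a section with nearly least derivative comes from there.
The nullity of $\{g_I=\infty\}$ is a Sard theorem for generalised critical values, as in
\cite{KurdykaOrroSimon2000}. The choice of stratum by comparing distances to successive
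skeleta was suggested by the stratifications of Mostowski \cite{Mostowski1985} and Halupczok
\cite{Halupczok2014}, though we do not use their theorems.
\end{remark}

\appendix

\section{The Solomonoff distribution}
\label{app:M}

A \emph{semimeasure} is a function $P$ from finite binary strings to $[0,1]$ with
$P(x)\ge P(x0)+P(x1)$. The distribution $M$ is a lower semicomputable semimeasure. It is
universal \cite{ZvonkinLevin1970,SUV2017}: there is $c_{\mathcal U}>0$, depending only on the
reference machine $\mathcal U$, such that $M\ge c_{\mathcal U}2^{-l}P$ for every semimeasure
$P$ that is lower semicomputed by a self-delimiting program of length $l$.

The next lemma is a form of the known characterisation of $-\log M$ by sums over prefix-free
sets \cite[Ch.~5]{SUV2017}.

\begin{lemma}
\label{lem:transfer}
Let $\Psi\ge0$ be a function on finite binary strings that is lower semicomputed by a
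self-delimiting program of length $l$. Suppose that $\Psi\le P$ for some semimeasure $P$, not
necessarily computable. Then $M\ge c\,2^{-l}\Psi$, where $c>0$ depends only on $\mathcal U$.
\end{lemma}

\begin{proof}
Let $V(x)$ be the supremum of $\sum_{z\in E}\Psi(z)$ over finite prefix-free sets $E$ of
strings having $x$ as a prefix. Then $\Psi\le V\le P$ and $V(x)\ge V(x0)+V(x1)$. So $V$ is a
semimeasure, and it is lower semicomputed by a program of length $l+O(1)$. Apply universality.
\end{proof}

\section{Subanalytic geometry}
\label{app:tame}

A set or map is \emph{globally subanalytic} if it is definable, with real parameters, in the
ordered field $\bb R$ expanded by the restrictions of analytic functions to compact boxes.
The class contains the semialgebraic sets and is closed under first-order definitions, and
hence under closures, derivatives and suprema over fibres. We use the following standard
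facts. For (1)--(4) see \cite{vdDMiller1996}, for (5) see \cite[Ch.~5]{YomdinComte2004}, and
for (6) see \cite{Milnor1964}.
\begin{enumerate}
\item \emph{Cell decomposition.} Given finitely many subanalytic sets and functions in
$\bb R^k$, there is a finite partition into connected subanalytic $C^2$ submanifolds, called
cells, which is compatible with the sets and on which the functions are $C^2$. The frontier
$\overline E\setminus E$ of a nonempty subanalytic set $E$ has smaller dimension than $E$. A
subanalytic subset of $\bb R^k$ is null if and only if its dimension is less than $k$.
\item \emph{Definable choice.} A subanalytic family of nonempty sets has a subanalytic
selection.
\item \emph{Uniform finiteness.} In a subanalytic family of sets, the number of connected
components is bounded.
\item \emph{Polynomial boundedness.} A subanalytic function $(0,1]\to\bb R$ is
$O(t^{-\alpha})$ as $t\to0$, for some $\alpha$.
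\item \emph{Tubes.} If $E\subseteq\bb R^k$ is bounded, subanalytic and of dimension less than
$k$, then its $t$-neighbourhood has volume $O(t)$ as $t\to0$.
\item \emph{Milnor's bound.} The common zero set in $\bb R^k$ of polynomials of degree at
most $e$ has at most $e(2e-1)^{k-1}$ connected components.
\end{enumerate}

\begin{lemma}
\label{lem:loj}
\leavevmode
\begin{enumerate}
\item[(a)] Let $S'\subseteq S$ be compact subanalytic sets, and let $\psi$ be a continuous
subanalytic function on $S\setminus S'$. Then
$|\psi(x)|\le C\min\{1,\dist(x,S')\}^{-\alpha}$ for some $C$ and some $\alpha\ge1$.
\item[(b)] If $\psi$ is a real-valued subanalytic function on a bounded subset of $\bb R^k$,
then $|\psi|^\gamma$ is integrable for all sufficiently small $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The supremum of $|\psi|$ on the compact set $\{x\in S\mid\dist(x,S')\ge t\}$, taken to be
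$0$ if the set is empty, is a finite, nonincreasing, subanalytic function of $t\in(0,1]$.
Apply (4).

(b) Extend $\psi$ by zero to a closed cube $S$. By (1) it is continuous off a compact
subanalytic set $S'$ of dimension less than $k$. By (a) and (5), $|\psi|^\gamma$ is integrable
when $\alpha\gamma<1$.
\end{proof}

\end{document}
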